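# The Price of Correlated Kernels in Multiple Kernel Learning: Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The known learning rate of elastic-net multiple kernel learning is the minimax rate divided by an incoherence constant $\gamma$. We determine how much of this factor can be removed. Let $s$ be the spectral exponent of the kernels and $q$ the smoothness of the truth. For symmetric convex regularizers, the exact factor is $\gamma^{-(1+q-s)/(1+q+s)}$. For ridge regression with arbitrary kernel weights, even weights chosen by an oracle, it is $\gamma^{-qs/(1+q+s)}$. In particular, two correlated kernels can cancel the whole benefit of smoothness. For polynomial-time estimators there is a threshold at $\gamma\approx1/N_0$, where $N_0$ is the effective dimension of one component. Above it the minimax rate is attainable. Below it, assuming that negative-spike sparse PCA is hard and that enough kernels are active, the optimal factor is $(\gamma N_0)^{-(1+q-s)/(2+2q)}$, up to $n^{o(1)}$.

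## 1 Introduction

Multiple kernel learning (MKL) fits a sum of functions from $M$ reproducing kernel Hilbert spaces (RKHSs), usually by convex optimization (Lanckriet et al., 2004; Bach et al., 2004). When only $d$ components of the truth are non-zero, fast rates were obtained by Meier et al. (2009), Koltchinskii and Yuan (2010) and Raskutti et al. (2012).

Suzuki, Tomioka and Sugiyama (2011), cited below as STS, brought the smoothness $q$ of the truth and its $\ell_2$-mixed norm $R$ into this theory. With $n$ samples and $R^2=O(d)$, their bound for elastic-net MKL is

$$
\frac1\gamma\Big(r_n+\frac{d\log M}{n}\Big),\qquad r_n=\Big(\frac dn\Big)^{\frac{1+q}{1+q+s}}R^{\frac{2s}{1+q+s}}.
$$

Here $\gamma\le1$ measures how far the active RKHSs are from being linearly dependent on the others. STS proved a minimax lower bound of order $r_n$ for independent inputs, where $\gamma=1$. Thus the only part of the leading term that could be improved is $1/\gamma$. This factor matters because candidate kernels are often built from the same variables. Factors of the same kind remain in the journal version (Suzuki and Sugiyama, 2013) and in later work on additive models (Tan and Zhang, 2019; Yao and Zhang, 2020).

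We prove three lower bounds on this factor, each with a matching upper bound.

- **Convex regularization.** Every symmetric convex regularizer of the component norms loses $\gamma^{-(1+q-s)/(1+q+s)}$, however it is tuned. A retuned elastic net attains this factor.
- **Arbitrary kernel weights.** Even with the support known and the weights chosen by an oracle, ridge regression loses $\gamma^{-qs/(1+q+s)}$. This loss comes from the way the RKHS norm exploits smoothness, and it is absent when $q=0$.
- **Polynomial time.** Put $N_0=nr_n/d$. Under a hardness assumption of Buhai et al. (2024), every efficient estimator loses $(\gamma N_0)^{-(1+q-s)/(2+2q)}$, up to $n^{o(1)}$, when $\gamma\ll1/N_0$ and $d$ is large enough. A sequence of convex programs attains this factor up to logarithms, and loses nothing when $\gamma\gtrsim\log(M)/N_0$.

The first two lower bounds and all the upper bounds are unconditional.

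## 2 Preliminaries

This section defines the classes of estimators and the class of problems.

### 2.1 Formulation

We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim\Pi$. The kernels $k_1,\dots,k_M$ have RKHSs $\mathcal H_m$, and $f$ denotes both a tuple $(f_m)$ and its sum. We write $\mathcal H_I=\bigoplus_{m\in I}\mathcal H_m$. The $L_2(\Pi)$, empirical and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_n$ and $|\cdot|$. Elastic-net MKL minimizes

$$
\|y-f\|_n^2+\lambda_1\sum_m\sqrt{\|f_m\|_n^2+\lambda_2\|f_m\|_{\mathcal H_m}^2}+\lambda_3\sum_m\|f_m\|_{\mathcal H_m}^2. \tag{1}
$$

It belongs to each of the following classes.

A *symmetric convex estimator* minimizes $\|y-f\|_n^2+\Psi\big((\|f_m\|_n,\|f_m\|_{\mathcal H_m})_{m\le M}\big)$. Here $\Psi$ is convex, nondecreasing in each argument, and invariant under permutations of the $M$ pairs. This covers $\ell_p$-MKL, double penalties with common weights, and sorted group penalties.

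A *weighted ridge estimator* minimizes

$$
\|y-f\|_n^2+\sum_m\big(u_m\|f_m\|_n^2+v_m\|f_m\|_{\mathcal H_m}^2\big),\qquad u_m,v_m\in[0,\infty],
$$

where an infinite weight forces $f_m=0$. The weights may depend on the data and on the truth. This covers kernel ridge regression with any nonnegative combination of the kernels. By comparing normal equations, it also covers stationary points for any nondecreasing penalty of the two norms that is differentiable in the non-zero components, convex or not.

A *polynomial-time estimator* runs in time polynomial in $n$ and $M$, and returns a function that can be evaluated in such time. Its output need not be sparse. We use real arithmetic and treat second-order cone programs as solved exactly.

### 2.2 Notations and Assumptions

Fix $s\in(0,1)$, $q\in[0,1]$, $L\ge2$, $C_0\ge1$ and $C_1\ge8$. The positive constants $c,C$ depend only on these. Define $T_m$ by $\langle h,T_mh'\rangle_{\mathcal H_m}=\langle h,h'\rangle$, and let $\hat T_m$ be its empirical version.

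**Assumption 1 (Model).** We have $y=f^*(x)+\epsilon$ with $\mathrm E[\epsilon\mid x]=0$ and $|\epsilon|\le L$. The spaces $\mathcal H_m$ are separable and $k_m(x,x)\le1$. The set $I_0=\{m:f_m^*\ne0\}$ has at most $d\le M$ elements.

**Assumption 2 (Convolution).** $f_m^*=T_m^{q/2}g_m^*$, where $\sum_m\|g_m^*\|_{\mathcal H_m}^2\le R^2$.

**Assumption 3 (Spectrum and sup-norm).** The $j$th eigenvalue of $T_m$ is at most $C_0j^{-1/s}$, and $\|h\|_\infty\le C_1\|h\|^{1-s}\|h\|_{\mathcal H_m}^s$ on $\mathcal H_m$.

**Assumption 4 (Incoherence).** For some $\gamma\in(0,1]$ and all $h_m\in\mathcal H_m$,

$$
\Big\|\sum_mh_m\Big\|^2\ge\gamma\sum_{m\in I_0}\|h_m\|^2.
$$

STS describe incoherence by two numbers. The first, $\kappa$, is the best constant above when $h\in\mathcal H_{I_0}$. The second, $\rho$, is the largest cosine between $\mathcal H_{I_0}$ and $\mathcal H_{I_0^c}$. Their Lemma 1 gives Assumption 4 with $\gamma=(1-\rho^2)\kappa$, and their proof uses $\kappa$ and $\rho$ only in this way.

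Let $\mathcal P$ be the class of problems (kernels and distribution) that satisfy these assumptions. Put

$$
\tilde s=\frac s{1+q},\qquad N_0=\Big(\frac{nR^2}d\Big)^{\frac{s}{1+q+s}},\qquad t=\log\frac{25M^3}{\alpha},
$$

where $\alpha\in(0,1)$. Then $r_n=dN_0/n=R^2N_0^{-1/\tilde s}$. Our upper bounds hold on all of $\mathcal P$, with probability at least $1-\alpha$, provided that

$$
d(N_0+t)\le c\gamma\sqrt n. \tag{2}
$$

For fixed $\alpha$ and up to constants, this is implied by the sample-size condition of STS at their tuning.

## 3 Convergence rate analysis

We treat the three classes in turn. The proofs are in the appendices.

### 3.1 Symmetric convex regularization

**Theorem 1.** *Let $N_1=\gamma^{2s/(1+q+s)}N_0$.*

*(i) Under (2), the estimator (1) can be tuned so that*

$$
\|\hat f-f^*\|^2\le C\Big(\gamma^{-\frac{1+q-s}{1+q+s}}r_n+\frac{dt}{\gamma n}\Big).
$$

*(ii) Let $d$ be even, $M\ge3d/\gamma$ and $1\le N_1\le c\gamma n/d$. There is a problem in $\mathcal P$, with $\rho=0$, $\kappa=\gamma$ and the same spectrum for all kernels, on which the following holds. With probability at least $1-C/N_1$, all symmetric convex estimators simultaneously satisfy*

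$$
\|\hat f-f^*\|^2\ge c\,\gamma^{-\frac{1+q-s}{1+q+s}}r_n.
$$

Since (ii) is simultaneous, it covers data-dependent tuning. The gain in (i) comes from taking $\lambda_3=\gamma\lambda_2$, where STS take $\lambda_3=\lambda_2$.

### 3.2 Arbitrary kernel weights

One might hope to remove the remaining factor by a nonconvex penalty, or by refitting on the selected kernels. For $q>0$, no choice of weights does so.

**Theorem 2.** *Let $N_2=\gamma^{-qs/(1+q+s)}N_0$.*

*(i) Under (2), ridge regression with the kernel $\sum_{m\in I_0}k_m$ and parameter $N_2^{-1/s}$ satisfies*

$$
\|\hat f-f^*\|^2\le C\Big(\gamma^{-\frac{qs}{1+q+s}}r_n+\frac tn\Big).
$$

*(ii) Let $d$ be even, $dN_2\le cn$ and $(d/(nR^2))^{1/(1+s)}\le\gamma\le c$. There is a problem in $\mathcal P$, with $M=d$ and $\kappa=\gamma$, on which the following holds. With probability at least $1-C/N_2$, all weighted ridge estimators simultaneously satisfy*

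$$
\|\hat f-f^*\|^2\ge c\,\gamma^{-\frac{qs}{1+q+s}}r_n.
$$

At the smallest $\gamma$ in (ii), the bound is of order $(d/n)^{1/(1+s)}R^{2s/(1+s)}$, which is the rate for $q=0$. Thus smoothness can be useless to all these methods even when $M=d=2$.

### 3.3 Polynomial-time estimators

The lower bound uses the following special case of the assumption of Buhai et al. (2024). They support that assumption by low-degree and statistical-query lower bounds; see also Kelner et al. (2024).

**Hypothesis H (Negative-spike sparse PCA).** Let $\sigma$ be uniform among the vectors in $\{0,\pm1\}^{d^3}$ with $d$ non-zero entries and $\sigma_1=1$. Fix any $\nu\in(0,0.1]$. Given $2\lceil d^{2-2\nu}\rceil$ samples, no randomized polynomial-time test distinguishes

$$
\mathcal N(0,I)\qquad\text{from}\qquad\mathcal N\big(0,\ I-(1-d^{-3})\sigma\sigma^\top/d\big)
$$

with error probabilities tending to zero.

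**Theorem 3.** *Let $d,R,\gamma$ be fixed powers of $n$, with $d$ rounded up, and let $M=d^4$. Put*

$$
\Gamma_0=\frac1{\gamma N_0},\qquad N_3=N_0\Gamma_0^{-\tilde s}.
$$

*Suppose that (2) holds, that $\Gamma_0$ and $N_3$ are positive powers of $n$, and that $d\ge N_0\Gamma_0^{(1-\tilde s)/2}$. Assume Hypothesis H and let $\nu>0$. Then no polynomial-time estimator achieves*

$$
\|\hat f-f^*\|^2\le n^{-\nu}\,\Gamma_0^{\frac{1-\tilde s}2}r_n
$$

*with probability at least $1/2$ on every problem in $\mathcal P$, for all large $n$. This remains true if $\Pi$ is known and only problems with $(1-\rho^2)\kappa\ge c\gamma/\Gamma_0$ are considered.*

The next theorem shows that both the threshold and the exponent are sharp.

**Theorem 4.** *Assume (2), and put $\Gamma=\max\{1,t/(\gamma N_0)\}$.*

*(i) A polynomial-time estimator based on $2n$ samples satisfies*

$$
\|\hat f-f^*\|^2\le C\Big(\Gamma^{\frac{1-\tilde s}2}r_n+\frac{dt}{n\sqrt\gamma}\Big).
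$$

*In particular, its error is at most $Cr_n$ when $\gamma\ge t/N_0$.*

*(ii) An exhaustive search based on $2n$ samples has error at most $C(r_n+dt/n)$.*

In the setting of Theorem 3 we have $\Gamma_0^{(1-\tilde s)/2}r_n=(d/n)\sqrt{N_3/\gamma}$. The second term in (i) is then negligible, so the two bounds match. Part (ii) shows that the loss is computational.

The estimator in (i) modifies (1) in two ways. First, because of Theorem 2, it replaces the squared RKHS norm by

$$
\Omega(f)=\lambda^2\sum_m\langle f_m,(\hat T_m+\lambda)^{-1}f_m\rangle_{\mathcal H_m}. \tag{3}
$$

Second, it removes the $\ell_1$ penalty from the kernels on which that penalty does harm. The harm done to a component is a single linear functional of $f_m^*$. It can therefore be estimated when the function $f_m^*$ itself cannot.

### 3.4 Comparison with existing bounds

Table 1 lists the factors that multiply $r_n$. Its last column takes $s=1/4$, $q=1$, $d=R^2=n^{1/6}$ and $\gamma=n^{-1/5}$. These values satisfy the conditions of all four theorems.

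**Table 1.** Dependence of the leading term on incoherence, ignoring logarithms.

| Method | Factor | Lower bound | Example |
|---|---|---|---|
| STS bound | $\gamma^{-1}$ | not tight | $n^{36/180}$ |
| Symmetric convex | $\gamma^{-\frac{1+q-s}{1+q+s}}$ | Theorem 1 | $n^{28/180}$ |
| Polynomial time | $1\vee(\gamma N_0)^{-\frac{1+q-s}{2+2q}}$ | Theorem 3, under H | $n^{7/180}$ |
| Oracle kernel weights | $\gamma^{-\frac{qs}{1+q+s}}$ | Theorem 2 | $n^{4/180}$ |
| Unrestricted | $1$ | STS (Gaussian noise) | $1$ |

The closest earlier lower bounds concern sparse linear regression. Dalalyan et al. (2017), Zhang et al. (2017) and Bellec (2018) showed that correlation harms the Lasso and related estimators. Zhang et al. (2014) proved a computational lower bound in terms of the restricted eigenvalue, for estimators with sparse output. Buhai et al. (2024) and Kelner et al. (2024) allowed dense output and gave evidence that about $d^2$ samples are needed. Theorem 3 applies when $n\gg d^2$ and the design distribution is known, and it concerns the nonparametric term of the rate.

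Several ingredients are borrowed. Removing the penalty from detected components follows multi-stage relaxation (Zhang, 2010). We estimate linear functionals by debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). Lemma 7 adapts a projection argument of Dalalyan et al. (2017). Adding a small independent part to a hard design, to control its conditioning, follows Zhang et al. (2014). The main new step in the reduction hides each PCA coordinate in a many-dimensional RKHS, along a direction determined by a secret regression function.

## 4 Conclusion and Discussion

The factor $1/\gamma$ in the rate of elastic-net MKL has three separate causes: convex shrinkage, the use of RKHS norms to exploit smoothness, and computation. We found the exponent for each.

The results have limits. The examples depend on $n$, the tunings use $d,R,q,s,\gamma$, and we have not matched the logarithmic terms. Theorem 3 is conditional and leaves small $d$ open. Its last sentence shows that the threshold is also $1/N_0$ when measured by $(1-\rho^2)\kappa$. Beyond the threshold, however, our exponents match only in terms of $\gamma$. The optimal efficient rate as a function of $\kappa$ and $\rho$ separately remains to be found.

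## Appendix A. Concentration and geometry

We use three published inequalities.

**(T)** (Talagrand's inequality; Bousquet, 2002.) Let $Z$ be the largest absolute difference between empirical and true means over a separable class with variances at most $B$ and envelope $U$. Then $Z\le C(\mathrm EZ+\sqrt{Bt/n}+Ut/n)$ with probability at least $1-e^{-t}$.

**(Q)** (Hsu et al., 2012.) Let the $\epsilon_i$ be independent, centered and bounded by $L$, and let $0\preceq\mathsf A\preceq I$. Then $\epsilon^\top\mathsf A\epsilon\le L^2(2\operatorname{tr}\mathsf A+3t)$ with probability at least $1-e^{-t}$.

**(V)** (Vershynin, 2012.) If $P\le cn$, an $n\times P$ matrix of independent signs or standard Gaussians has all squared singular values in $[n/2,2n]$ with probability at least $1-2e^{-cn}$.

Given a real $N>0$, set $\lambda=N^{-1/s}$ and $\xi=\sqrt{(N+t)/n}$. Define

$$
\|h_m\|_\lambda^2=\|h_m\|_n^2+\lambda\|h_m\|_{\mathcal H_m}^2,\qquad
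\|h\|_{1,I}=\sum_{m\in I}\|h_m\|_\lambda,\qquad
V(h)^2=\sum_{m\in I_0}\|h_m\|_\lambda^2.
$$

We write $\|h\|_1$ when $I$ contains all indices. Spectral calculus for $\hat T_m$ and the Cauchy–Schwarz inequality give, for $h,h'\in\mathcal H_m$,

$$
\Omega(h)\le\lambda\|h\|_{\mathcal H_m}^2,\qquad
\|h\|_n^2+\Omega(h)\ge\tfrac34\|h\|_\lambda^2,\qquad
\lambda|\langle h,h'\rangle_{\mathcal H_m}|\le\Omega(h)^{1/2}\|h'\|_\lambda. \tag{4}
$$

**Lemma 5.** *Let $N+t\le c\sqrt n$ and $\delta=C(N+t)/\sqrt n$. With probability at least $1-M^2e^{-t}$, for all $m,m'$, $h\in\mathcal H_m$ and $h'\in\mathcal H_{m'}$,*

$$
|\langle h,h'\rangle_n-\langle h,h'\rangle|\le\delta\|h\|_\lambda\|h'\|_\lambda,\qquad
T_m+\lambda\preceq2(\hat T_m+\lambda),\qquad
\|h\|_\infty^2\le2C_1^2N\|h\|_\lambda^2.
$$

*Proof.* Give $\mathcal H_m$ the squared norm $\|h\|^2+\lambda\|h\|_{\mathcal H_m}^2$. By Assumption 3, the evaluation functional $\varphi_m(x)$ has norm at most $C_1\sqrt N$. Let $Z$ be the supremum of $|\langle h,h'\rangle_n-\langle h,h'\rangle|$ over the two unit balls.

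This supremum is at most the Hilbert–Schmidt norm of the centered empirical mean of $\varphi_m\otimes\varphi_{m'}$. Hence $\mathrm EZ\le C_1^2N/\sqrt n$. The variance and envelope are at most $C_1^2N$, so (T) gives $Z\le\delta/2\le1/2$. Taking $m=m'$ proves the operator inequality, which converts the other two bounds to $\|\cdot\|_\lambda$. ∎

From now on $N\le N_0$, condition (2) holds, and we work on this event. In particular we may assume $\delta\le\gamma/(600d)$.

**Lemma 6.** *We have $\Omega(f^*)\le2\lambda^{1+q}R^2$. Moreover, for every tuple $h$,*

$$
\tfrac\gamma2V(h)^2\le\|h\|^2+\gamma\Omega(h)\le2\|h\|_n^2+2\gamma\Omega(h)+4\delta\|h\|_{1,I_0^c}^2. \tag{5}
$$

*Proof.* The first claim follows from $(\hat T_m+\lambda)^{-1}\preceq2(T_m+\lambda)^{-1}$ and $x^q\lambda^{1-q}\le x+\lambda$.

By (4) and Lemma 5, $\|h_m\|^2+\Omega(h_m)\ge\frac12\|h_m\|_\lambda^2$. Assumption 4 then gives the left inequality in (5). Lemma 5 also gives

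$$
\|h\|^2\le\|h\|_n^2+2\delta dV(h)^2+2\delta\|h\|_{1,I_0^c}^2.
$$

The middle term is at most $\frac12(\|h\|^2+\gamma\Omega(h))$. Rearranging proves the right inequality. ∎

**Lemma 7.** *There is $\zeta=C\xi\ge\xi$ with the following property. Fix a set $I$ with $|I|\le d$. Let $Q=\sum_mQ_m$, where $Q_m$ is a squared Hilbert norm equivalent to that of $\mathcal H_m$ and depends only on the inputs. Suppose that $\|h\|_\infty^2\le B(\|h\|_n^2+Q_m(h))$ on each $\mathcal H_m$. With conditional probability at least $1-(M+1)e^{-t}$, for all $h$,*

$$
\langle\epsilon,h\rangle_n\le C\sqrt{\frac{dB+t}n}\,\big(\|h\|_n^2+Q(h)\big)^{1/2}+\frac\zeta2\|h\|_{1,I^c}.
$$

*For $I=\emptyset$ the first term can be omitted.*

*Proof.* Let $e\in\mathcal H_I$ minimize $\|\epsilon-e\|_n^2+Q(e)$. Its values on the sample are $\mathsf H\epsilon$, where $\mathsf H=G(G+\mathrm{Id})^{-1}$ and $G=\sum_{m\in I}G_m$. Here $nG_m$ is the Gram matrix of the kernel with squared norm $Q_m$.

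The $i$th diagonal entry of $G_m(G_m+\mathrm{Id})^{-1}$ is

$$
\frac1n\sup_h\frac{h(x_i)^2}{\|h\|_n^2+Q_m(h)}\le\frac Bn.
$$

Since $(G+\mathrm{Id})^{-1}\preceq(G_m+\mathrm{Id})^{-1}$, we get $\operatorname{tr}\mathsf H\le dB$. The normal equations give

$$
\langle\epsilon,h\rangle_n=\langle e,h\rangle_n+Q(e,h)+\sum_{m\notin I}\langle\epsilon-e,h_m\rangle_n,
\qquad \|e\|_n^2+Q(e)=\epsilon^\top\mathsf H\epsilon/n.
$$

Cauchy–Schwarz and (Q) bound the first two terms. For $m\notin I$,

$$
\sup_{\|h_m\|_\lambda\le1}\langle\epsilon-e,h_m\rangle_n^2=\epsilon^\top(\mathrm{Id}-\mathsf H)\mathsf H_m(\mathrm{Id}-\mathsf H)\epsilon/n,
$$

where $\mathsf H_m$ is the hat matrix of ridge regression in $\mathcal H_m$ with parameter $\lambda$. The diagonal bound above gives $\operatorname{tr}\mathsf H_m\le2C_1^2N$. Apply (Q) for each $m$. ∎

## Appendix B. Upper bounds in Theorems 1 and 2

Throughout, $\Delta$ denotes the estimator minus $f^*$.

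**Lemma 8.** *Suppose that $\lambda^{1+q}R^2\le d\xi^2/\gamma^2$. Take $(\lambda_1,\lambda_2,\lambda_3)=(2\zeta,\lambda,\gamma\lambda)$ in (1). On the event of Lemma 7 for $I=\emptyset$,*

$$
\|\Delta\|^2\le Cd\xi^2/\gamma,\qquad\|\Delta\|_1\le Cd\xi/\gamma.
$$

*Proof.* The first-order condition gives

$$
\|\Delta\|_n^2+\gamma\lambda\sum_m\|\Delta_m\|_{\mathcal H_m}^2
\le\langle\epsilon,\Delta\rangle_n+\zeta\big(\|\Delta\|_{1,I_0}-\|\Delta\|_{1,I_0^c}\big)-\gamma\lambda\sum_m\langle f_m^*,\Delta_m\rangle_{\mathcal H_m}.
$$

Write $V=V(\Delta)$. By (4) and Lemma 6, the last term is at most $\gamma\Omega(f^*)^{1/2}V\le\sqrt{2d}\,\xi V$. Therefore

$$
\|\Delta\|_n^2+\gamma\Omega(\Delta)+\tfrac\zeta2\|\Delta\|_{1,I_0^c}\le3\zeta\sqrt d\,V.
$$

So $\|\Delta\|_{1,I_0^c}\le6\sqrt dV$, and the right side of (5) is at most $6\zeta\sqrt dV+\gamma V^2/4$. It follows that $V\le24\zeta\sqrt d/\gamma$, which gives both claims. ∎

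*Proof of Theorem 1(i).* For $N=N_1$ we have $\lambda^{1+q}R^2=dN_1/(n\gamma^2)$. Lemma 8 gives the bound $Cd(N_1+t)/(\gamma n)$, as required. ∎

*Proof of Theorem 2(i).* Take $N=\gamma^sN_2\le N_0$. Then the ridge parameter is $\gamma\lambda$, and $\gamma\lambda^{1+q}R^2=dN_2/n$. Since $N_2\le N_0/\gamma$, Lemma 5 also applies with $N_2$ in place of $N$. Thus Lemma 7 applies to $I=I_0$ and $Q_m=\gamma\lambda\|\cdot\|_{\mathcal H_m}^2$, with $B=2C_1^2N_2$.

Put $E^2=\|\Delta\|_n^2+Q(\Delta)$. The normal equations and (4) give

$$
E^2\le C\sqrt{(dN_2+t)/n}\,E+\gamma\Omega(f^*)^{1/2}V(\Delta).
$$

By (5), $\gamma V(\Delta)^2\le4E^2$ and $\|\Delta\|^2\le2E^2$. Hence $\|\Delta\|^2\le C(dN_2+t)/n$. ∎

## Appendix C. Lower bounds in Theorems 1 and 2

**Lemma 9.** *Let $\Phi(x)\in\mathbb R^N$ satisfy $|\Phi|\le4\sqrt N$ and $\frac14I\preceq\mathrm E\Phi\Phi^\top\preceq5I$. The kernel $\frac1{16}N^{-1/s}\Phi(x)^\top\Phi(x')$ satisfies the kernel conditions in Assumptions 1 and 3. Moreover, $\vartheta^\top\Phi=T^{q/2}g$ with $\|g\|_{\mathcal H}^2\le1024N^{1/\tilde s}|\vartheta|^2$.*

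*Proof.* The $N$ eigenvalues lie in $[\frac1{64},\frac5{16}]N^{-1/s}$. For $h=\vartheta^\top\Phi$ we have $\|h\|_{\mathcal H}=4N^{1/(2s)}|\vartheta|$, $\|h\|\ge|\vartheta|/2$ and $\|h\|_\infty\le4\sqrt N|\vartheta|$. All claims follow. ∎

In both examples, $x$ is uniform on $\{\pm1\}^P$ with $P\le cn$, and $\epsilon$ is an independent sign. Put $w=\frac1n\sum_i\epsilon_ix_i$. Fix a family of disjoint blocks of $N$ coordinates, and write $w_m$ for the restriction of $w$ to block $m$. With probability at least $1-C/N$:

- **(a)** $\frac12\|h\|^2\le\|h\|_n^2\le2\|h\|^2$ for every linear function $h$ of $x$;
- **(b)** $|w|^2\le2P/n$;
- **(c)** at least nine tenths of the blocks have $|w_m|\ge\frac12\sqrt{N/n}$.

Indeed, (a) is (V). The squared coordinates of $w$ are independent, with mean $1/n$ and variance at most $2/n^2$. Chebyshev's inequality gives (b), and shows that each block fails (c) with probability at most $4/N$. Markov's inequality then gives (c).

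*Proof of Theorem 1(ii).*

*Step 1 (Construction).* Let $N=\lfloor N_1\rfloor$ and $K=\lceil1/\gamma\rceil$. Split $x$ into $(K+1)d$ blocks $\omega_m\in\{\pm1\}^N$, so that $P\le3dN/\gamma$. For $j\le d/2$, put

$$
\Phi_{2j-1}=\sqrt{\gamma/2}\,\omega_{2j}+\sqrt{1-\gamma/2}\,\omega_{2j-1},\qquad
\Phi_{2j}=\sqrt{\gamma/2}\,\omega_{2j}-\sqrt{1-\gamma/2}\,\omega_{2j-1}. \tag{6}
$$

Put $\Phi_m=\omega_m$ for $d<m\le(K+1)d$, and repeat the last feature map for any remaining indices. Use the kernels of Lemma 9. Each $\Phi_m$ has identity covariance, $\rho=0$ and $\kappa=\gamma$.

For $m\le d$, let $f_m^*$ be $a$ times the first coordinate of $\Phi_m$, where $a=\sqrt{N/n}/(32\gamma)$. Assumption 2 holds because $N_1^{1+1/\tilde s}=\gamma^2nR^2/d$. Write

$$
F^2=\|f^*\|^2=\gamma da^2=\frac{dN}{1024\gamma n}.
$$

We work on (a)–(c) for the $Kd$ inactive blocks, so $|w|\le80F$. By Chebyshev's inequality, we may also assume $|\langle\epsilon,f^*\rangle_n|\le F^2/2$. It suffices to prove $\|\Delta\|\ge cF$.

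*Step 2 (A competitor with no larger penalty).* If more than $d/2$ active components have $\|\hat f_m\|<a/2$, Assumption 4 gives $\|\Delta\|^2\ge F^2/8$. Suppose instead that at least $d/2$ have $\|\hat f_m\|\ge a/2$.

Divide the inactive blocks into $2K$ groups of size $d/2$. For each group, consider the tuple with components $\frac a4w_m^\top\Phi_m/|w_m|$ on that group and zero elsewhere, with $0/0=0$. By (a), both norms of each such component are at most those of each of the $d/2$ large active components. By symmetry and monotonicity, this tuple has no larger penalty than $\hat f$.

By convexity, the same is true of the average $f'$ of the $2K$ tuples. It satisfies

$$
\|f'\|^2\le\frac{da^2}{64K}\le\frac{F^2}{64},\qquad
\langle\epsilon,f'\rangle_n=\frac a{8K}\sum_m|w_m|\ge1.8F^2.
$$

*Step 3 (Optimality).* The estimator minimizes the empirical loss over a convex sublevel set of the penalty that contains $f'$. Hence $\langle\epsilon-\Delta,f'-f^*-\Delta\rangle_n\le0$. This gives

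$$
F^2\le\langle\epsilon,f'-f^*\rangle_n\le\langle\epsilon,\Delta\rangle_n+\langle\Delta,f'-f^*\rangle_n\le83F\|\Delta\|.\qquad∎
$$

*Proof of Theorem 2(ii).*

*Step 1 (Construction).* Let $K=500$ and $\gamma\le1/(4K^2)$. Put $\lambda=N_2^{-1/s}$ and $\mu=\lambda/\gamma$. The lower bound on $\gamma$ says that $\mu\le1$. Let $N=\lfloor N_2/(16K^2)\rfloor$. We may assume $N\ge1$, since otherwise the probability statement is empty.

Define scalar features $\phi_1,\dots,\phi_d$ by (6), with blocks of size one. Add independent blocks $\omega_m\in\{\pm1\}^N$, so that $P\le2dN$, and set

$$
k_m(x,x')=\tfrac14\big(\mu\,\phi_m(x)\phi_m(x')+\lambda\,\omega_m^\top\omega_m'\big).
$$

For $h=b\phi_m+\beta^\top\omega_m$, we have $\|h\|_{\mathcal H_m}^2=4b^2/\mu+4|\beta|^2/\lambda$ and

$$
\|h\|_\infty\le\sqrt2|b|+\sqrt N|\beta|\le3\|h\|^{1-s}\|h\|_{\mathcal H_m}^s.
$$

The eigenvalue and diagonal bounds hold because $\mu\le1$ and $N+1\le N_2$. Also $\kappa=\gamma$.

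Take $f_m^*=a\phi_m$ with $a^2=\mu^{1+q}R^2/(16d)$, which satisfies Assumption 2. Then $F^2=\|f^*\|^2=\gamma da^2=dN_2/(16n)$. In this proof put $\xi=\sqrt{N/n}$. Our choices give

$$
\gamma a\le\xi\le\sqrt\gamma\,a/K.
$$

*Step 2 (Suppressing noise requires large weights).* Work on (a)–(c). Suppose, for a contradiction, that $\|\Delta\|^2\le d\xi^2/800$. Write $\hat f_m=b_m\phi_m+\beta_m^\top\omega_m$. By (a),

$$
\sum_m\big(\gamma(b_m-a)^2+|\beta_m|^2+|\langle\Delta,\omega_m\rangle_n|^2\big)\le5\|\Delta\|^2.
$$

At most $d/10$ summands exceed $\xi^2/16$. By (c), at least $0.8d$ indices therefore satisfy

$$
|b_m-a|\le a/4,\qquad|\beta_m|\le\xi/4,\qquad|\langle y-\hat f,\omega_m\rangle_n|\ge\xi/4.
$$

For these indices the weights are finite. The normal equations in the directions $\omega_m$ give $\xi/4\le3u_ma+v_m\xi/\lambda$. Since $a/\xi\le1/\gamma$, we obtain $3u_m+v_m/\mu\ge\gamma/4$.

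*Step 3 (Large weights suppress the signal).* The normal equation in the direction $\hat f_m$ gives, for the same indices,

$$
\langle y-\hat f,\hat f_m\rangle_n=u_m\|\hat f_m\|_n^2+v_m\|\hat f_m\|_{\mathcal H_m}^2\ge b_m^2\Big(\frac{u_m}2+\frac{4v_m}\mu\Big)\ge\frac{\gamma a^2}{50}.
$$

The left side is nonnegative for all other indices. Summing gives

$$
\frac{F^2}{70}\le\langle\epsilon-\Delta,\hat f\rangle_n\le(|w|+2\|\Delta\|)(F+\|\Delta\|)\le\frac{6F^2}K,
$$

which is false. Thus $\|\Delta\|^2>d\xi^2/800\ge cdN_2/n$. ∎

## Appendix D. Proof of Theorem 3

Suppose that such an estimator exists. We may decrease $\nu$, so take it small. Put

$$
N=\lceil N_3\rceil,\qquad W=\sqrt{N_3/\gamma}=N_0\Gamma_0^{(1-\tilde s)/2},\qquad D=\lfloor d^{1-2\nu}W\rfloor.
$$

The hypotheses imply

$$
dN=o(D),\qquad D\le d^{2-2\nu},\qquad D=o(\sqrt n),\qquad\gamma\ge d^{-2}.
$$

The promised error is $n^{-\nu}dW/n=o(D/n)$. We construct a test that contradicts Hypothesis H. Below, "with high probability" means with probability $1-o(1)$, and $J$ is the support of $\sigma$.

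*Step 1 (Orienting the columns).* Let $Z'_j$ be the columns formed by the first half of the PCA samples. Let $Z_j\in\mathbb R^D$ be the columns formed by $D$ further samples. Put

$$
o_j=\operatorname{sign}(Z_j'^\top Z_1'),\qquad b_j=o_jZ_j.
$$

Under the null, the $b_j$ are independent standard Gaussian vectors. Under the alternative, given $\sigma$ and $Z'$, they follow the spiked model with spike $\sigma_j'=o_j\sigma_j$.

Under the alternative, condition on $\sigma$ and $Z'_1$. With high probability $|Z_1'|\asymp d^{1-\nu}$. Put $\beta=(1-d^{-3})/d$. The variables $\sigma_jZ_j'^\top Z_1'/|Z_1'|$, for $j\in J\setminus\{1\}$, are jointly Gaussian. Their common mean is $-\frac\beta{1-\beta}|Z'_1|$ and their covariance is $I-\frac\beta{1-\beta}\mathbf1\mathbf1^\top$.

Their signs therefore have mean at most $-cd^{-\nu}$. By Slepian's inequality, the signs have nonpositive covariances. Chebyshev's inequality gives, with high probability,

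$$
\Big|\sum_j\sigma'_j\Big|\ge cd^{1-\nu}. \tag{7}
$$

Also $\sum_j\sigma'_jb_j=\sum_j\sigma_jZ_j\sim\mathcal N(0,d^{-2}I_D)$. With high probability its squared norm is at most $2D/d^2$.

*Step 2 (Hiding a direction).* Draw a uniform unit vector $v\in\mathbb R^D$ and independent standard Gaussian $D\times N$ matrices $G_j$. Put

$$
\chi_j=|G_j^\top v|,\qquad e_j=G_j^\top v/\chi_j,\qquad\mathsf P=I-vv^\top,\qquad
\tilde G_j=G_j+\mathsf P(b_j-G_je_j)e_j^\top.
$$

Then

$$
\tilde G_je_j=\chi_jv+\mathsf Pb_j. \tag{8}
$$

Given $v$, the matrix $\mathsf PG_j$ is independent of $G_j^\top v$. Under the null, we have replaced its column in the direction $e_j$ by an independent copy. Thus, under the null, the $\tilde G_j$ are independent standard Gaussian matrices, and they are *independent of $v$*.

*Step 3 (The test).* An input is $x=(i,\omega)$. Here $i$ is uniform on $\{1,\dots,D\}$, and the $\omega_{j,l}\in\{\pm1\}^N$, for $j\le d^3$ and $l\le d$, are independent and uniform. Use the $M=d^4$ kernels of Lemma 9 with features

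$$
\Phi_{j,l}(x)=(\text{row }i\text{ of }\tilde G_j)^\top+\sqrt{5\gamma}\,\omega_{j,l}.
$$

Generate $n$ inputs, with labels $y\in\{\pm1\}$ of conditional mean $F(x)=Dv_i/(2\sqrt n)$. Note that $\|F\|_\infty=o(1)$ and $\|F\|^2=D/(4n)$.

Run the estimator, stopping it at its time bound. For each $i$, draw a fresh $\omega^{(i)}$ and put $\hat v_i=2\sqrt n\,\hat f(i,\omega^{(i)})/D$. Averaging over these draws,

$$
\mathrm E|\hat v-v|^2=\frac{4n}D\|\hat f-F\|^2. \tag{9}
$$

A trial succeeds if $|\hat v-v|\le1/2$. Repeat Steps 2 and 3 independently $d$ times, and reject the null if any trial succeeds. This takes time polynomial in $d$.

*Step 4 (The null).* If the labels were fair signs, $\hat v$ would be independent of $v$. Success requires the cosine between them to be at least $\sqrt3/2$. By the spherical cap bound $\Pr(v_1\ge u)\le e^{-Du^2/2}$, this has probability at most $e^{-3D/8}$.

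The likelihood ratio of the actual labels to fair signs has second moment $(1+\|F\|^2)^n\le e^{D/4}$. By Cauchy–Schwarz, a trial succeeds with probability at most $e^{-D/16}$. Hence the test rejects with probability $o(1)$.

*Step 5 (The alternative).* Each $b_j$ is a standard Gaussian vector times a number in $[1-1/d,1]$. With high probability, each $\tilde G_j$ therefore differs from a standard Gaussian matrix by at most $2\sqrt D/d=o(1)$ in operator norm. Recall that $N$ is a positive power of $n$. By (V), chi-square tails and a union bound, with high probability all these matrices have row norms at most $3\sqrt N$ and singular values in $[\sqrt D/2,2\sqrt D]$. Thus Lemma 9 applies. Assumption 4 holds because

$$
\Big\|\sum_m\vartheta_m^\top\Phi_m\Big\|^2\ge5\gamma\sum_m|\vartheta_m|^2\ge\gamma\sum_m\|\vartheta_m^\top\Phi_m\|^2. \tag{10}
$$

The $\chi_j$ are i.i.d. and independent of $\sigma'$, with mean at least $c\sqrt N$ and variance at most $1$. By (7), the sum $\Lambda=\sum_j\sigma'_j\chi_j$ satisfies $|\Lambda|\ge c\sqrt Nd^{1-\nu}$ with high probability. Put $a=D/(2\sqrt n\Lambda)$. Then

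$$
n\gamma a^2\le Cd^{-2\nu}. \tag{11}
$$

For $\mathbf l\in\{1,\dots,d\}^J$, define the $d$-sparse function $f_{\mathbf l}=a\sum_{j\in J}\sigma'_je_j^\top\Phi_{j,l_j}$. By (8),

$$
f_{\mathbf l}=F+\varrho+a\sqrt{5\gamma}\sum_{j\in J}\sigma'_je_j^\top\omega_{j,l_j},\qquad
\varrho(x)=a\Big(\mathsf P\sum_j\sigma'_jb_j\Big)_i.
$$

Step 1 and (11) give $\|\varrho\|^2\le2a^2/d^2=o(1/n)$. It follows that $\|f_{\mathbf l}-F\|^2=o(D/n)$ and

$$
\|f_{\mathbf l}\|_\infty\le\|F\|_\infty+\sqrt D\|\varrho\|+|a|d\sqrt{5\gamma N}=o(1).
$$

Since $N_3^{1/\tilde s}=\gamma nR^2/d$, Lemma 9 and (11) give Assumption 2. So sign labels with mean $f_{\mathbf l}$ define a problem in $\mathcal P$. On each such problem, (9) shows that a trial would succeed with probability at least $1/2-o(1)$.

It remains to compare these problems with the labels we actually generated. Relative to the law with mean $F$, the one-sample likelihood ratios for $\mathbf l$ and $\mathbf l'$ have inner product

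$$
1+\mathrm E\frac{(f_{\mathbf l}-F)(f_{\mathbf l'}-F)}{1-F^2}\le1+2\|\varrho\|^2+10\gamma a^2\,\#\{j:l_j=l'_j\}.
$$

For uniform $\mathbf l$, the likelihood ratio of the $n$-sample mixture thus has second moment at most

$$
e^{2n\|\varrho\|^2}\Big(1+\frac{e^{10n\gamma a^2}-1}d\Big)^d=1+o(1).
$$

The mixture is therefore within $o(1)$ of the generated law in total variation. Outside a set of PCA inputs of probability $o(1)$, each trial succeeds with conditional probability at least $1/3$. The test rejects with high probability, contradicting Hypothesis H.

*Step 6 (The constants $\kappa$ and $\rho$).* Let $h\in\mathcal H_{I_0}$ have coefficients $\vartheta\in\mathbb R^{dN}$. Put $g=(\chi_je_j)_{j\in J}$ and $u=d^{-1/2}(\sigma'_je_j)_{j\in J}$. Let $\vartheta^\perp$ be the part of $\vartheta$ orthogonal to $u$.

The component of $\sum_j\tilde G_j\vartheta_j$ along $v$ is $g^\top\vartheta$. Given $v,g,\sigma'$, the remaining component is the image of $\vartheta$ under a Gaussian matrix with $D-1$ independent rows of covariance $I-(1-d^{-3})uu^\top$. Since $dN=o(D)$, with high probability $|g|^2\le D$ and, by (V),

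$$
c\big((g^\top\vartheta)^2/D+|\vartheta^\perp|^2\big)\le\|h\|^2\le C|\vartheta|^2\qquad\text{for all }\vartheta.
$$

The left side is at least $c|\vartheta|^2(g^\top u)^2/D$. Moreover $(g^\top u)^2/D=\Lambda^2/(dD)\ge cN/W\ge c/\Gamma_0$. Hence $\kappa\ge c/\Gamma_0$.

By (10), the squared distance from $h$ to $\mathcal H_{I_0^c}$ is at least $5\gamma|\vartheta|^2$. Hence $1-\rho^2\ge c\gamma$. This proves the last sentence of the theorem. ∎

## Appendix E. Proof of Theorem 4

Empirical quantities refer to the first $n$ samples. Take

$$
N=N_0\Gamma^{-\tilde s},\qquad a=\max\Big\{\xi,\sqrt{\frac t{\gamma n}}\Big\},\qquad\eta=\frac\xi a.
$$

Since $\lambda^{1+q}R^2=\Gamma r_n$, we have

$$
\lambda^{1+q}R^2\le da^2,\qquad\sqrt\gamma\le\eta\le1. \tag{12}
$$

Let $\check f$ be the estimator of Lemma 8. We work on the event of that lemma, and on the event of Lemma 7 for $I=I_0$ and $Q=\eta\Omega$. By (4), we may take $B=CN/\eta$ there.

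For a set $S$ of indices, define

$$
\hat f^S=\arg\min_f\ \|y-f\|_n^2+\eta\Omega(f)+2\zeta\|f\|_{1,S^c}. \tag{13}
$$

Its optimality condition gives $z_m\in\mathcal H_m$, for $m\notin S$, such that $\|z_m\|_\lambda\le1$, $\langle z_m,\hat f^S_m\rangle_\lambda=\|\hat f^S_m\|_\lambda$, and

$$
\langle y-\hat f^S,h\rangle_n-\eta\Omega(\hat f^S,h)=\zeta\sum_{m\notin S}\langle z_m,h_m\rangle_\lambda\qquad\text{for all }h. \tag{14}
$$

Define the scores $p_m=\langle z_m,f_m^*\rangle_n$. They vanish outside $I_0$.

**Lemma 10.** *Assume (12). If $S\subseteq I_0$ and $\sum_{m\in I_0\setminus S}p_m\le Cda$, then $\|\hat f^S-f^*\|^2\le C'd\xi a$.*

*Proof.* Put $E^2=\|\Delta\|_n^2+\eta\Omega(\Delta)$. Taking $h=-\Delta$ in (14) gives

$$
E^2+\zeta\|\hat f^S\|_{1,S^c}=\langle\epsilon,\Delta\rangle_n-\eta\Omega(f^*,\Delta)+\zeta\sum_{m\in I_0\setminus S}\langle z_m,f_m^*\rangle_\lambda.
$$

By Lemma 7, the first term on the right is at most $C\sqrt{d\xi a}\,E+\frac\zeta2\|\Delta\|_{1,I_0^c}$. Since $\Omega(f^*)\le2da^2$, the second is at most $\sqrt{2d\xi a}\,E$. By (4), the sum is at most $\sum_mp_m+\sqrt2da$.

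We also have $\|\hat f^S\|_{1,S^c}\ge\|\Delta\|_{1,I_0^c}$. Therefore

$$
E^2+\zeta\|\Delta\|_{1,I_0^c}\le Cd\xi a.
$$

Now (5) gives $\|\Delta\|^2\le2E^2+C\delta d^2a^2$. The claim follows from $\delta d\le\gamma$ and $\gamma a\le\xi$. ∎

We estimate $p_m$ from a fresh batch $\mathcal B$ of $b$ samples, whose empirical inner product is $\langle\cdot,\cdot\rangle_{\mathcal B}$. Without using its labels, find $w\in\mathbb R^b$ such that $\|w\|_{\mathcal B}^2\le C/\gamma$ and

$$
\big|\langle w,h\rangle_{\mathcal B}-\mathbf1\{m'=m\}\langle z_m,h\rangle_n\big|\le\Big(\delta+C\sqrt{\frac{Nt}{\gamma b}}\Big)\|h\|_\lambda
\quad\text{for all }m'\text{ and }h\in\mathcal H_{m'}. \tag{15}
$$

Set $\hat p_m=\langle z_m,\check f_m\rangle_n+\langle w,y-\check f\rangle_{\mathcal B}$. If no such $w$ exists, set $\hat p_m=0$.

**Lemma 11.** *Conditionally on the earlier data, with probability at least $1-(M+3)e^{-t}$,*

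$$
|\hat p_m-p_m|\le C\Big(\xi+\sqrt{\frac t{\gamma b}}\Big).
$$

*Proof.* We first prove feasibility for $m\in I_0$. By Assumption 4, the map $\sum_jh_j\mapsto\langle z_m,h_m\rangle$ is a well-defined functional on a subspace of $L_2(\Pi)$. It has a representer $\psi$ with $\|\psi\|^2\le2/\gamma$. Let $U=\sqrt{b/(\gamma t)}$ and $\bar\psi=\psi\mathbf1\{|\psi|\le U\}$, and take $w_i=\bar\psi(x_i)$. Bernstein's inequality gives $\|w\|_{\mathcal B}^2\le C/\gamma$.

For $\|h\|_\lambda\le1$, truncation changes $\mathrm E[\psi h]$ by at most $\|h\|_\infty\|\psi\|^2/U\le C\sqrt{Nt/(\gamma b)}$. The class $\{\bar\psi h:\|h\|_\lambda\le1\}$ has variance at most $CN/\gamma$ and envelope $CU\sqrt N$. Its supremum deviation is the norm of a centered Hilbert-space average, so it has mean at most $C\sqrt{N/(\gamma b)}$. Apply (T) for each $m'$. Finally, Lemma 5 replaces $\langle z_m,h\rangle$ by $\langle z_m,h\rangle_n$ at cost $\delta$. This proves (15).

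If the program is infeasible and $m\notin I_0$, then $\hat p_m=p_m=0$. For any feasible $w$, (15) and Lemma 8 give

$$
|\hat p_m-p_m|\le|\langle w,\epsilon\rangle_{\mathcal B}|+\Big(\delta+C\sqrt{\frac{Nt}{\gamma b}}\Big)\frac{Cd\xi}\gamma.
$$

Hoeffding's inequality bounds the first term by $C\sqrt{t/(\gamma b)}$. By (2), both $\delta d/\gamma$ and $d\sqrt N\xi/\gamma$ are at most $1$. ∎

**The estimator.** Start with $S=\emptyset$ and proceed in rounds.

1. Solve (13) and obtain the $z_m$.
2. Go through $\ell=1,2,4,\dots\le d$. For each $\ell$, take $\ell\lfloor n/(4d)\rfloor$ unused samples from the second half, and compute $\hat p_m$ for all $m\notin S$. If at least $\ell$ of them exceed $\tau_\ell=C_2a\sqrt{d/\ell}$, add those indices to $S$ and begin a new round.
3. If no $\ell$ succeeds, or the samples run out, return $\hat f^S$.

The span of the $k_m(x_i,\cdot)$ is invariant under $\hat T_m$, so it contains $\hat f_m^S$ and $z_m$. Constraint (15) bounds the norm of a combination of point evaluations. Thus all the programs are second-order cone programs of polynomial size, built from Gram matrices. At most $O(dM)$ of them are solved.

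*Proof of Theorem 4(i).* Choose $C_2$ so that the bound of Lemma 11 is at most $\tau_\ell$. A union bound over the first $4d$ batches, all indices, and the first-half events gives failure probability at most $21M^3e^{-t}\le\alpha$.

On the remaining event, only indices in $I_0$ are added. Measure samples in units of $\lfloor n/(4d)\rfloor$. A round that succeeds at level $\ell$ uses fewer than $2\ell$ units and adds at least $\ell$ indices. The last round uses fewer than $2d$ units. The total is below $4d$ units, so the samples do not run out.

In the last round, the $\ell$th largest score in $I_0\setminus S$, if it exists, is at most $2\tau_\ell$ for every tested $\ell$. So the $i$th largest is at most $3C_2a\sqrt{d/i}$. The scores therefore sum to at most $6C_2da$, and Lemma 10 bounds the error by $Cd\xi a$.

If $a=\xi$, then $d\xi a\le r_n+dt/n$. Otherwise, using $t/\gamma\le\Gamma N_0$,

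$$
d\xi a\le\frac dn\Big(\sqrt{\frac{Nt}\gamma}+\frac t{\sqrt\gamma}\Big)\le\Gamma^{\frac{1-\tilde s}2}r_n+\frac{dt}{n\sqrt\gamma}.\qquad∎
$$

*Proof of Theorem 4(ii).* Take instead $N=N_0$ and $a=\xi$, so that (12) still holds. Lemma 10 gives $\|\hat f^{I_0}-f^*\|^2\le Cd\xi^2$. Lemmas 5 and 8, with (2), give $\|\check f-f^*\|_\infty\le C_3$ for a constant $C_3$.

For every $S$ with $|S|\le d$, clip $\hat f^S$ pointwise to $[\check f-C_3,\check f+C_3]$. This does not increase its error. Choose the clipped function with the smallest squared loss on the second half. Each excess loss is bounded, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound over at most $(M+1)^d$ candidates give error at most $C(d\xi^2+dt/n)$, with additional failure probability at most $e^{-t}$. ∎
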